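# Doubly Robust Inverse Weighting with a Single Propensity Score

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider inverse probability weighting with two or more treatments. Calibration, which matches the weighted means of regressors in each treatment group to their overall means, is usually achieved by fitting a different propensity score for each group. We ask which models contain one propensity score that calibrates all groups in the population, whatever the true score may be. Throughout, the regressors are bounded and the true score is bounded away from zero.

For covariates with finite support, a model defined by analytic equations has this property if and only if it contains all scores obtained by normalizing positive linear functions of the regressors. When a continuous covariate is present, we construct an explicit model, with twice as many parameters as equations, whose closure has the property. In contrast, maximum likelihood in a smooth, nonsingular parametric model cannot always calibrate a continuous regressor in two groups.

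For both types of covariates we derive a weighted estimator based on a single score. It is root-$n$ consistent if a linear outcome model is correct, under moment conditions on the outcome. It is jointly intrinsically efficient if a multinomial logit model is correct and a nonsingularity condition holds.

*Some key words*: Calibration; Causal inference; Covariate balance; Double robustness; Estimating equation; Inverse weighting; Propensity score.

## 1. INTRODUCTION

Consider estimating the mean outcomes under $J\ge2$ treatments by inverse probability weighting. The weights are calibrated if, in every treatment group, they reproduce the overall means of the regressors in a linear outcome model. The weighted estimator then coincides with the augmented estimator of Robins et al. (1994), and it is sample-bounded in the sense of Robins et al. (2007).

Tan (2010, Section 5) considered three ways of fitting an extended propensity score model. Maximum likelihood gives one fitted score, but the resulting estimator is not doubly robust. His estimating equations (25) ask for one score that calibrates all groups, but he left the existence of a solution open and pointed to the possibility of multiple solutions. He therefore recommended a two-step method, which recalibrates the score separately for each group. The $J$ probabilities that result need not sum to one, so they do not describe any mechanism of treatment assignment.

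Separate fits are also used by Graham et al. (2012), Chan et al. (2016), Tan (2020) and Xu & Tan (2022); see Słoczyński et al. (2025) for a recent account. Imai & Ratkovic (2014) fitted a single score, but their equations match the groups only to each other. Fan et al. (2023) added equations that also match the groups to the whole sample, and Lee et al. (2021) studied related equations for categorical treatments. To our knowledge, no published result gives a finite-dimensional model in which such equations are solvable under arbitrary misspecification, for general regressors.

We study when one score suffices. Two obstacles are described first. Maximum likelihood cannot calibrate a continuous regressor in two groups, whichever smooth, nonsingular parametric model is chosen (Theorem 1). Moreover, the equations of Tan (2010) can have no solution with probability tending to one (Proposition 1).

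Our main results are two existence theorems, for bounded regressors and true scores bounded away from zero. For covariates with finite support, Theorem 2 characterizes the analytic models in which calibration is always possible. They are those containing a linear-fractional family, whose dimension does not grow with the size of the support. When there is a continuous covariate, Theorem 3 gives a solution in the closure of an explicit enlargement of that family. Theorem 4 turns these results into a doubly robust estimator, under moment and nonsingularity conditions, without assuming that the calibration equations have a root.

## 2. CALIBRATION PROBLEMS

### 2·1. *Setup*

Let $(X_i,T_i,Y_i)$, $i=1,\ldots,n$, be independent copies of covariates $X$, a treatment $T\in\{0,\ldots,J-1\}$ and an outcome $Y$. Write $R_t=1\{T=t\}$, $\pi_t(X)=P(T=t\mid X)$ and $m_t(X)=E(Y\mid T=t,X)$. The targets are $\mu_t=E\{m_t(X)\}$, which are the means of the potential outcomes in the absence of unmeasured confounding.

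A *score* is a function $\omega=(\omega_0,\ldots,\omega_{J-1})$ of $X$ with positive coordinates that sum to one. A true score $\pi$ is always assumed to satisfy $\pi_t\ge\epsilon$ for all $t$, for some $\epsilon>0$ that may depend on $\pi$. We write $\tilde E$ for the sample average, $e_t$ for the $t$th unit vector, $|\cdot|$ for the Euclidean norm, and $b_+=\sum_tb_t$. The argument $X$ is often suppressed.

The working models are

$$m_t(X)=\alpha_t^{\rm T}v_t(X), \tag{1}$$

$$\pi_t(X;\gamma)=\frac{\exp\{\gamma_t^{\rm T}f(X)\}}{\sum_j\exp\{\gamma_j^{\rm T}f(X)\}},\qquad \gamma_0=0, \tag{2}$$

where $v_t$ and $f$ are known bounded vectors that include the constant 1, and $E(ff^{\rm T})$ is nonsingular.

For a bounded function $b=(b_0,\ldots,b_{J-1})$ of $X$, define the imbalance

$$\Delta(\omega,b)=E\left(\frac{b_T}{\omega_T}-b_+\right)=E\sum_tb_t\left(\frac{\pi_t}{\omega_t}-1\right), \tag{3}$$

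and its sample version $\tilde\Delta(\omega,b)=\tilde E(b_T/\omega_T-b_+)$. The estimator $\hat\mu_t(\omega)=\tilde E(R_tY/\omega_t)$ satisfies

$$\hat\mu_t(\omega)=\tilde E(m_t)+\tilde\Delta(\omega,m_te_t)+\tilde E\{R_t(Y-m_t)/\omega_t\}. \tag{4}$$

Let $\mathcal W$ be a linear space of such functions $b$, of finite dimension $D$, that contains the constants $e_0,\ldots,e_{J-1}$. In view of (4), the main example is the space $\mathcal V$ of all $b$ with $b_t=\alpha_t^{\rm T}v_t$. A score $\omega$ is *calibrated* if $\Delta(\omega,b)=0$ for all $b\in\mathcal W$. With the distribution of $X$ fixed, a set of scores is *universal* if it contains a calibrated score for every true $\pi$.

The set of all scores is universal, because $\pi$ itself is calibrated. The question is how much smaller a universal set can be.

### 2·2. *Existing estimators*

Let $\hat\pi=\pi(\cdot\,;\hat\gamma)$ be the maximum likelihood fit of (2). Let $\hbar_t$ be the vector that stacks $1\{t=j\}v_j$, $j=0,\ldots,J-1$, and $\partial\pi_t(\cdot\,;\hat\gamma)/\partial\gamma$. Put $h_t=\hbar_t-\hat\pi_t\hbar_+$. The linear extended model of Tan (2006, 2010) is

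$$\omega_t(\lambda)=\hat\pi_t+\lambda^{\rm T}h_t. \tag{5}$$

Its coordinates sum to one, although they need not be positive. Equations (25) of Tan (2010) are

$$\tilde E\{\hbar_T/\omega_T(\lambda)-\hbar_+\}=0, \tag{6}$$

subject to $\omega_{T_i}(X_i;\lambda)>0$ for all $i$.

We use his efficiency criterion. An estimator of $(\mu_0,\ldots,\mu_{J-1})$ is *jointly intrinsically efficient* if, when (2) is correct, its asymptotic variance matrix is no greater than that of any vector with coordinates $\tilde E\{R_tY/\hat\pi_t-(R_t/\hat\pi_t-1)\alpha_t^{\rm T}v_t\}$, for fixed $\alpha_t$.

## 3. TWO OBSTACLES

### 3·1. *Maximum likelihood*

One might hope to choose a model so that its likelihood equations calibrate automatically. Let $\theta\mapsto\omega(\theta)$ be an infinitely differentiable map from an open subset of $\mathbb R^k$ into the bounded functions of $X$, with the essential supremum norm. Suppose that each $\omega(\theta)$ is a score bounded away from zero and that the Fisher information is nonsingular.

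Say that *maximum likelihood calibrates* $b$ if, for every $\theta$, we have $\Delta\{\omega(\theta),b\}=0$ for all $\pi$ that are uniformly close enough to $\omega(\theta)$ and satisfy $E\{\partial\log\omega_T(\theta)/\partial\theta\}=0$. For such $\pi$, the value $\theta$ is a strict local maximizer of the expected log likelihood. The definition thus involves only slight misspecification.

**THEOREM 1.** *Under these conditions, maximum likelihood calibrates a bounded function $b$ if and only if*

$$b-b_+\omega(\theta)\in{\rm span}\{\partial\omega/\partial\theta_1,\ldots,\partial\omega/\partial\theta_k\}\quad\text{for every }\theta. \tag{7}$$

*If it calibrates $ue_s$ and $ue_t$ for some $s\ne t$, then, apart from a null set, $u(X)$ takes at most $k$ nonzero values.*

All proofs not given in the text are in the Appendix.

Suppose that (1) contains the same continuous regressor $g$ for two treatments, and take $u=g-E(g)$. Consistency under (1) requires calibration of $u$ in both groups, whether or not the weights are normalized to sum to one. Theorem 1 rules this out. The theorem concerns a fixed model whose parameters are all fitted by maximum likelihood; it does not cover models built from a preliminary fit.

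One group presents no such difficulty. For $J=2$, the model $\omega_0=\pi_0(\cdot\,;\gamma)\exp(-\lambda^{\rm T}v_1)$ satisfies (7) for $b=(\alpha_1^{\rm T}v_1)e_1$. This is the idea of a universal least favourable submodel (van der Laan & Gruber, 2016). With two groups, the corresponding vector fields do not commute, and the proof uses the easy direction of the Frobenius integrability theorem.

### 3·2. *Linear and logistic models*

Now allow any method of fitting. Define

$$\mathcal F^+=\{a/a_+:\ a\in\mathcal W,\ \text{all }a_t\text{ positive and bounded away from zero}\}.$$

If $\pi=a/a_+\in\mathcal F^+$, then every score $\omega$ satisfies

$$\Delta(\omega,a)=E\left\{a_+\left(\sum_t\frac{\pi_t^2}{\omega_t}-1\right)\right\}=E\left\{a_+\sum_t\frac{(\pi_t-\omega_t)^2}{\omega_t}\right\}. \tag{8}$$

This is the chi-squared identity familiar from importance sampling. It shows that $\pi$ is then the only calibrated score. Hence every universal set contains $\mathcal F^+$.

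For example, let $u$ be a coordinate of some $v_t$. If model (2) is universal for $\mathcal V$, then $\log(c+u)$ lies in the span of $f$ for all large $c$. Differentiation in $c$ shows that so does $(c+u)^{-j}$ for every $j\ge1$. Therefore $u$ takes at most $\dim(f)$ values, and no logistic model is universal when a regressor is continuous. The data-dependent model (5) can fail as well.

**PROPOSITION 1.** *Let $J=2$, let $X$ be uniform on $[0,1]$, and let $v_0=v_1=f=(1,x)^{\rm T}$ and $\pi_1(x)=(1+x)/(2+x)$. With probability tending to one, equations (6) have no solution in model (5) such that $\omega_{T_i}(X_i;\lambda)>0$ for all $i$.*

The proposition does not concern the two-step estimator of Tan (2010).

## 4. PROPOSED APPROACH

### 4·1. *Summary*

We take the family that is forced on us by (8) and use it as the model. For $\omega=a/a_+$,

$$a_T/\omega_T-a_+=0\quad\text{identically}. \tag{9}$$

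Thus the family loses one parameter to scale, and one calibration equation holds automatically. Identity (9) plays the part of Walras's law in the theory of competitive equilibrium (Arrow & Debreu, 1954). Our existence proofs borrow from that theory and do not maximize an objective function.

When $\mathcal W$ is spanned by $\hat\pi$ and the coordinates of $\hbar$, the family replaces (5) by

$$\omega_t(\lambda)=\frac{\hat\pi_t+\lambda^{\rm T}\hbar_t}{1+\lambda^{\rm T}\hbar_+}=\hat\pi_t+\frac{\lambda^{\rm T}h_t}{1+\lambda^{\rm T}\hbar_+}. \tag{10}$$

Model (5) is the linearization of (10) at $\lambda=0$, which is why efficiency is retained.

### 4·2. *Discrete covariates*

Suppose that $X$ takes finitely many values, each with positive probability. The scores then form a product of open simplices. Let $\mathcal F$ be the set of scores $a/a_+$ with $a\in\mathcal W$ and $a_+$ nowhere zero. The denominator may have different signs at different covariate values. Let $\bar{\mathcal F}$ be the closure of $\mathcal F$ within the set of scores. It is a semialgebraic set of dimension at most $D-1$.

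Call a model *analytic* if it is the common zero set of a collection of real-analytic functions defined on the set of all scores. Examples include multinomial logit, binary probit and linear probability models.

**THEOREM 2.** *Suppose that $X$ has finite support. Then $\bar{\mathcal F}$ is universal. Moreover, an analytic model is universal if and only if it contains $\mathcal F^+$.*

The necessary condition of Section 3·2 uses only true scores in the small set $\mathcal F^+$. The theorem says that an analytic model which can calibrate for those true scores can calibrate for all of them.

The theorem also applies to the empirical distribution. If every treatment is observed at every covariate value in the sample, then (6) has an exact solution among the scores in the closure of (10). No working model needs to be correct, even approximately.

### 4·3. *Continuous covariates*

Without finite support, fractional scores may not suffice. Let $J=2$, $v_0=1$, $v_1=(1,x)^{\rm T}$ and $\mathcal W=\mathcal V$. Let $X$ have density $2x$ on $(0,1)$, and let $\pi_0(x)=\tau^2+\tau1\{x<1/2\}$ for small $\tau>0$.

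A score that is fractional, or an almost sure limit of fractional scores, has odds $\omega_1/\omega_0=\alpha+\beta x$ with $\alpha\ge0$. Calibration of group 1 requires the density proportional to $\pi_1(x)x/(\alpha+\beta x)$ to have mean $E(X\mid T=0)$. Since $x/(\alpha+\beta x)$ is nondecreasing, that density has mean at least $\int x\pi_1\,{\rm d}x/\int\pi_1\,{\rm d}x$, which tends to $1/2$ as $\tau\to0$. But $E(X\mid T=0)\to1/3$, so calibration is impossible for small $\tau$.

We therefore enlarge the family so that $a$ can have coordinates of either sign. The construction has two steps.

First, for $a\in\mathbb R^J$, define weights

$$w_t(a)=\tfrac12\{(a_t^2+4\rho)^{1/2}-a_t\}, \tag{11}$$

where $\rho=\rho(a)$ is the smallest nonnegative number for which $\sum_t1/w_t\le1$, with $1/0=\infty$. For positive $a$, we have $1/w_t(ca)\to a_t/a_+$ as $c\to\infty$, as shown in the proof of Theorem 3. The reciprocals of the weights sum to one unless all $a_t$ are negative and $\sum_t1/|a_t|<1$.

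Second, we repair this exceptional case. For positive $w$ with $\sum_t1/w_t\le1$, put $c=1-\sum_{t\ge2}1/w_t$ and $p_t=w_t-1/c$ for $t=0,1$. Then $p_0,p_1>0$ and

$$c^2p_0p_1=1+cw_0w_1(c-1/w_0-1/w_1)\ge1.$$

Define

$$d(w)=\{1-(c^2p_0p_1)^{-1}\}^{1/2}(p_0e_0-p_1e_1). \tag{12}$$

Each of the vectors $w'=w\pm d(w)$ satisfies $0<w'_t\le2w_t$ and $(cw'_0-1)(cw'_1-1)=1$. The last equation is equivalent to $\sum_t1/w'_t=1$. Moreover, $d(w)=0$ if the reciprocals of $w$ already sum to one.

Let $Z$ be a known real function of $X$ with a continuous distribution function, and let $b^1,\ldots,b^D$ be a basis of $\mathcal W$. For $\lambda\in\mathbb R^D$ and $\kappa\in[-\infty,\infty]^D$, define the score

$$\omega_t(X;\lambda,\kappa)=\frac1{w_t+\sigma d_t(w)},\qquad w=w\Big\{\sum_j\lambda_jb^j(X)\Big\},\quad\sigma=(-1)^{\#\{j:\,\kappa_j<Z\}}. \tag{13}$$

This model has $2D$ parameters. Its definition involves neither $\epsilon$ nor the distribution of $X$.

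**THEOREM 3.** *Suppose that $Z$ has a continuous distribution function and that $\pi_t\ge\epsilon$ for all $t$. For each $r=1,2,\ldots$, model (13) contains a score $\omega^r$, with $|\lambda|\le r$, such that*

$$\Big\{\sum_j\Delta(\omega^r,b^j)^2\Big\}^{1/2}\le\frac{J}{2\epsilon r},\qquad E\sum_t(\omega^r_t)^{-2}\le\frac{4J}{\epsilon^2}. \tag{14}$$

*A subsequence converges almost surely to an exactly calibrated score, which also satisfies the second bound. In particular, the closure of model (13) under almost sure convergence is universal.*

If no such $Z$ is available, an independent uniform variable can be appended to $X$, at the price of a randomized score.

### 4·4. *Doubly robust estimator*

Take $\mathcal W=\mathcal V$, with basis $b^1,\ldots,b^D$. Let $\mathcal M$ be $\bar{\mathcal F}$ in the setting of Theorem 2, and model (13) in that of Theorem 3. Define a fitted score $\tilde\omega$ as follows.

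(a) If (6) has a root in model (10) for which $\omega(\lambda)$ is a score and $\tilde E(\omega_T^{-2})\le2\tilde E(\hat\pi_T^{-2})$, take such a root.

(b) Otherwise, take a member of $\mathcal M$ that minimizes, to within $n^{-1}$,

$$Q(\omega)=\sum_j\tilde\Delta(\omega,b^j)^2+n^{-1}\tilde E(\omega_T^{-2}).$$

All choices are taken to be measurable and to use only the $(X_i,T_i)$. The estimator is $\tilde\mu_t=\tilde E(R_tY/\tilde\omega_t)$, with the same score for every $t$.

When (2) is correct, let $\xi=h_T/\pi_T$, evaluated at the true $\gamma$. Put $\eta_t=R_tY/\pi_t$ and $B=E(\xi\xi^{\rm T})$.

**THEOREM 4.** *Assume the conditions of Section 2·1 and the covariate condition of Theorem 2 or Theorem 3. Suppose that $E(Y^2)<\infty$ and that ${\rm var}(Y\mid T,X)$ is bounded.*

(i) *If model (1) is correct, then $\tilde\mu_t-\mu_t=O_p(n^{-1/2})$ for all $t$, whether or not (2) is correct.*

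(ii) *Suppose that model (2) is correct and $B$ is nonsingular. With probability tending to one, (6) has exactly one root for which (10) is a score, and step (a) selects it. Moreover,*

$$\tilde\mu_t=\tilde E(\eta_t-\beta_t^{\rm T}\xi)+o_p(n^{-1/2}),\qquad\beta_t=B^{-1}E(\xi\eta_t). \tag{15}$$

*The estimator is jointly intrinsically efficient, and attains the semiparametric variance bound if (1) is also correct.*

*The same conclusions hold for $\tilde\mu_t/\tilde E(R_t/\tilde\omega_t)$. This ratio is sample-bounded whenever group $t$ is nonempty, and equals $\tilde\mu_t$ whenever step (a) applies.*

## 5. COMPARISONS

Table 1 collects the results on existence.

Table 1. *Existence of a single calibrated score*

| Model | Covariates | Calibration possible for every true score |
|---|---|---|
| Multinomial logit (2) | A continuous regressor | No (Section 3·2) |
| Linear extension (5) | Continuous | Not in general (Proposition 1) |
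| Any analytic model | Finite support | If and only if it contains $\mathcal F^+$ (Theorem 2) |
| Closure of fractional scores | Finite support | Yes (Theorem 2) |
| Closure of fractional scores | Continuous | Not in general (Section 4·3) |
| Closure of (13) | A continuous covariate | Yes (Theorem 3) |

Expansion (15) is that of the likelihood and two-step estimators of Tan (2010) with the same $v_t$. Under the conditions of Theorem 4(ii), insisting on one score therefore costs no first-order efficiency. The uniqueness statement is global, so under those conditions the problem of choosing among roots disappears asymptotically.

Under a misspecified propensity score model, the expansions of Tan (2010) rely on regularity conditions under which a root converges. The double robustness result of Fan et al. (2023, Theorem 3.1 of the arXiv version) restricts the outcome regression through the Jacobian of their equations at the limiting parameter value. Theorem 4(i) needs no condition of either kind.

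Several limitations remain. The outcome model is linear. Step (b) is a nonconvex minimization and calibrates the sample only to order $n^{-1/2}$; we give neither an efficient algorithm for it nor a limiting distribution under (1) alone. Nonsingularity of $B$, which is also needed for the expansions of Tan (2010), excludes a constant true score. Finally, we have not studied finite-sample performance.

## APPENDIX

### *Technical details*

*Proof of Theorem* 1. Fix $\theta$, write $\omega=\omega(\theta)$ and $\partial_j=\partial/\partial\theta_j$, and let $\langle a,b\rangle=E\sum_ta_tb_t/\omega_t$. For $\pi=\omega+\delta$ with $\delta_+=0$, the likelihood equations are $\langle\delta,\partial_j\omega\rangle=0$ for all $j$, and

$$\Delta(\omega,b)=\langle\delta,b\rangle=\langle\delta,b-b_+\omega\rangle.$$

Thus (7) is sufficient. For necessity, take $\delta$ to be a small multiple of the residual from projecting $b-b_+\omega$ on the $\partial_j\omega$. This residual is bounded and its coordinates sum to zero. The equation $\Delta(\omega,b)=0$ forces it to vanish.

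If $b$ satisfies (7), there is an operator $L_b=\sum_jc_j(\theta)\partial_j$ with $L_b\omega=b-b_+\omega$. Its coefficients are smooth because the information matrix is nonsingular. If $a$ also satisfies (7), then

$$(L_aL_b-L_bL_a)\omega=-b_+(a-a_+\omega)+a_+(b-b_+\omega)=a_+b-b_+a.$$

The commutator is a first-order operator, and the coordinates of $a_+b-b_+a$ sum to zero. Hence $a_+b-b_+a$ satisfies (7).

Now suppose that $ue_s$ and $ue_t$ satisfy (7). So does $u(e_t-e_s)$, by linearity. With $a=ue_s$ and $b=u^j(e_t-e_s)$, we have $a_+b-b_+a=u^{j+1}(e_t-e_s)$. By induction, all the functions $u^j(e_t-e_s)$, $j\ge1$, lie in a space of dimension $k$. Some nonzero polynomial of degree at most $k+1$, without constant term, therefore vanishes at $u(X)$ almost surely. Such a polynomial has at most $k$ nonzero roots. ∎

*A uniform inequality.* Let $\mathcal G$ consist of all well-defined functions of the form (5) or (10), with $\gamma$ and $\lambda$ arbitrary. Let $q(X)$ be a fixed, bounded, positive function. We claim that

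$$\tilde\Delta(\omega,q\pi)\ge E\{q\min(1,|\omega-\pi|^2)\}-o_p(1), \tag{A1}$$

uniformly over those $\omega\in\mathcal G$ for which all $\omega_{T_i}(X_i)$ are positive.

Put $\phi(y)=1/\max(y,\epsilon^2/2)$. The left side of (A1) is at least $\tilde E[q\{\pi_T\phi(\omega_T)-1\}]$.

A finitely parameterized class of sets has finite Vapnik–Chervonenkis dimension if membership can be decided by a bounded number of arithmetic operations, exponentiations and comparisons (Anthony & Bartlett, 1999, Theorem 8.14). This applies to the subgraphs of the $\omega_t$, with $f(x)$ and the $v_j(x)$ as inputs. Since $\phi$ is bounded and monotone, the uniform law of large numbers applies (van der Vaart & Wellner, 1996, Sections 2.4 and 2.6). The preceding average thus converges uniformly to $E[q\{\sum_t\pi_t^2\phi(\omega_t)-1\}]$.

If some $\omega_t\le\epsilon^2/2$, the expression in braces is at least 1. Otherwise all $\omega_t$ lie in $(0,1)$, and it equals $\sum_t(\pi_t-\omega_t)^2/\omega_t\ge|\omega-\pi|^2$. This proves (A1).

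*Proof of Proposition* 1. The estimator $\hat\gamma$ converges to a finite limit. Its slope is nonzero, because ${\rm cov}\{X,\pi_1(X)\}>0$. Let $K$ be a compact neighbourhood of the limit on which the slope is nonzero.

Take $q=2+x$. Then $q\pi=(1,1+x)\in\mathcal V$, so a solution of (6) has $\tilde\Delta(\omega,q\pi)=0$. By (A1), it suffices to show that no sequence of functions (5), with $\gamma\in K$, converges to $\pi$ in probability.

Suppose that such a sequence exists, and pass to a subsequence along which $\gamma$ converges. Write $p=\pi_1(\cdot\,;\gamma)$ at the limit. The coordinates of $h_1$ are, up to sign, $1$ and $x$ multiplied by each of $1-p$, $p$ and $p(1-p)$.

These six functions are linearly independent. Indeed, with $y=p/(1-p)$, a relation with affine coefficients $l_1,l_2,l_3$ gives

$$l_1+(l_1+l_2+l_3)y+l_2y^2=0.$$

Since $y$ is a nonconstant exponential function of $x$, all the $l_j$ vanish.

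It follows that $\lambda$ is bounded along the sequence, since otherwise division by $|\lambda|$ would give a linear relation in the limit. Hence $\pi_1=\omega_1(\lambda)$ on $[0,1]$ for some $\gamma$ and $\lambda$. The function $\omega_1$ is analytic on the real line, so $(2+x)\omega_1(x)=1+x$ for all real $x$. This is false at $x=-2$. ∎

*Proof of Theorem* 2. We deform a true score in $\mathcal F^+$ into the given $\pi$ and follow the solution. The argument that the path cannot return is of the type used by Lemke & Howson (1964) and Smale (1976).

First, we construct the path locally. For positive $a\in\mathcal W$, let $N(a)$ be the kernel on $\mathcal W$ of the linear map $b\mapsto b-b_+a/a_+$. For $b\in N(a)$ and any true score,

$$\Delta(a/a_+,b)=E\Big\{b_+\sum_t(\pi_t-a_t/a_+)\Big\}=0. \tag{A2}$$

Choose a positive $a^0$ that minimizes $\dim N(a)$, and a complement $\mathcal U$ of $N(a^0)$ in $\mathcal W$. For $a$ near $a^0$ the map remains injective on $\mathcal U$. By minimality, $\mathcal W=\mathcal U\oplus N(a)$ for these $a$.

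Let $\pi^0=a^0/a^0_+$ and $\pi^s=(1-s)\pi^0+s\pi$. Write $\Delta_s$ for the last expression in (3) with $\pi^s$ in place of $\pi$. For $u\in\mathcal U$, put $\omega=(a^0+u)/(a^0+u)_+$, and consider

$$\Delta_s(\omega,b)=0\qquad(b\in\mathcal U). \tag{A3}$$

This is a system of $\dim\mathcal U$ rational equations in $(u,s)$, and it holds at $(0,0)$. Its derivative there with respect to $u$, in the direction $c$, is

$$-E\sum_t\frac{(b_t-b_+\pi^0_t)(c_t-c_+\pi^0_t)}{a^0_+\pi^0_t}.$$

This bilinear form is negative definite on $\mathcal U$. By the implicit function theorem, the complex solutions of (A3) near $(0,0)$ form a smooth curve with local coordinate $s$. By (A2), the real solutions near $(0,0)$ satisfy (A3) for all $b\in\mathcal W$.

Second, we continue the path. After denominators are cleared, exactly one irreducible component $C$ of the complex zero set passes through $(0,0)$. It is an algebraic curve, invariant under complex conjugation. We use the following standard facts; see Gross & Harris (1981). The smooth projective model of $C$ is a compact Riemann surface, on which conjugation acts and the coordinates are meromorphic functions. Its real points form finitely many disjoint real-analytic circles. Exactly one of its points lies over each smooth point of $C$.

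Let $z_0$ be the point over $(0,0)$. It is real, and we let $\Gamma$ be the circle through it. The functions $\omega_t(x)$ are meromorphic and not identically zero. By the identity theorem, the equations $\sum_t\omega_t(x)=1$ and $\Delta_s(\omega,b)=0$, for all $b\in\mathcal W$, hold identically on the surface.

Travel along $\Gamma$ from $z_0$ in the direction of increasing $s$. Just before a complete circuit, $s$ is negative. There is therefore a first subsequent point $z_1$ at which $s\notin(0,1)$, and $z_1\ne z_0$. By continuity, $s(z_1)$ is 0 or 1.

Third, $\omega$ is a score along the whole closed arc from $z_0$ to $z_1$. The set of points of the arc at which it is a score is relatively open and contains $z_0$. At such a point, the equation for $b=e_t$ is

$$\sum_xP(X=x)\,\pi^s_t(x)/\omega_t(x)=1.$$

Hence $1\ge\omega_t(x)\ge P(X=x)\min\{\pi^0_t(x),\pi_t(x)\}$. The set is therefore also closed, and so it is the whole arc.

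Fourth, we show that $s(z_1)=1$. If $s(z_1)=0$, then $\omega(z_1)$ is calibrated under $\pi^0\in\mathcal F^+$, and $\omega(z_1)=\pi^0$ by (8). Wherever $u$ is finite on the arc,

$$u-u_+\omega=a^0_+(\omega-\pi^0).$$

As $z\to z_1$, the right side tends to zero, while the linear map $u\mapsto u-u_+\omega$ tends to a map that is injective on $\mathcal U$. Thus $u\to0$, and $z_1$ lies over $(0,0)$. This contradicts $z_1\ne z_0$.

Consequently $\omega(z_1)$ is a score calibrated under $\pi$. At all but finitely many points of the arc, $u$ is finite and $(a^0+u)_+$ is nowhere zero. Hence $\omega(z_1)\in\bar{\mathcal F}$.

Finally, let $\Phi$ be a real-analytic function on the set of scores that vanishes on $\mathcal F^+$. Then $\Phi\{\omega(z)\}$ is analytic along the arc and vanishes near $z_0$, so it vanishes at $z_1$. Every analytic model containing $\mathcal F^+$ thus contains $\omega(z_1)$. The converse follows from (8). ∎

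*Proof of Theorem* 3. For $w_t$ given by (11) with $\rho$ free, consider $(\sum_t1/w_t)^{-1}$, defined as zero when some $w_t=0$. This function is continuous in $(a,\rho)$ and increases strictly to infinity in $\rho$. It follows that $\rho(a)$ and $w(a)$ are continuous. By construction,

$$w_t(w_t+a_t)=\rho,\qquad\rho\Big(1-\sum_t1/w_t\Big)=0.$$

Therefore $\sum_t(w_t+a_t)(\pi_tw_t-1)=\rho(1-\sum_t1/w_t)=0$, and

$$\sum_ta_t(\pi_tw_t-1)=\sum_t(w_t-\pi_tw_t^2)\le\frac J{2\epsilon}-\frac\epsilon2|w|^2. \tag{A4}$$

Write $a^\lambda=\sum_j\lambda_jb^j$ and define

$$F_j(\lambda)=E\sum_tb^j_t\{\pi_tw_t(a^\lambda)-1\}\qquad(j=1,\ldots,D).$$

The map $F$ is continuous. By Brouwer's theorem, the projection of $\lambda+F(\lambda)$ on the ball $|\lambda|\le r$ has a fixed point $\lambda^r$. Either $F(\lambda^r)=0$, or $|\lambda^r|=r$ and $F(\lambda^r)$ is a positive multiple of $\lambda^r$. In both cases $(\lambda^r)^{\rm T}F(\lambda^r)=r|F(\lambda^r)|$. With $w^r=w(a^{\lambda^r})$, taking expectations in (A4) gives

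$$r|F(\lambda^r)|+\frac\epsilon2E|w^r|^2\le\frac J{2\epsilon}. \tag{A5}$$

We next choose the signs, in the spirit of the elimination of randomization by Dvoretzky et al. (1951). The theorem of Hobby & Rice (1965) states that, given $D$ integrable functions on $[0,1]$, some function with values $\pm1$ and at most $D$ sign changes is orthogonal to all of them. Let $U$ be the probability integral transform of $Z$, which is uniform. Apply the theorem to the conditional expectations of $\sum_tb^j_t\pi_td_t(w^r)$ given $U$. This yields $\kappa^r$ such that

$$E\Big\{\sigma\sum_tb^j_t\pi_td_t(w^r)\Big\}=0\qquad(j=1,\ldots,D).$$

The score $\omega^r=\omega(\cdot\,;\lambda^r,\kappa^r)$ then has $\Delta(\omega^r,b^j)=F_j(\lambda^r)$ and $1/\omega^r_t\le2w^r_t$. Thus (A5) gives (14).

To pass to the limit, we first describe $w(a)$ when $|a|\to\infty$ and $a/|a|\to g$. Suppose that $w(a)$ has a finite limit $w^*$ along a subsequence. Then $w^*_t\ge1$, and $\rho/|a|\to w^*_tg_t$ for every $t$. Since $g\ne0$ and $\rho\ge0$, this common limit is positive. Hence $g$ is positive, $\sum_t1/w^*_t=1$, and $w^*_t=g_+/g_t$.

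Conversely, suppose that $g$ is positive. Then eventually $\rho>0$, so some $w_t\le J$. This gives $\rho\le J(J+|a|)$, and every $w_s\le\rho/a_s$ is bounded. We conclude that $w(a)$ converges if $g$ is positive, and that $|w(a)|\to\infty$ otherwise.

Now pass to a subsequence along which $\kappa^r$ converges and

$$\lambda^r=\sum_{l=1}^Lc_{rl}\nu_l+\zeta_r,\qquad0\le L\le D,$$

where the $\nu_l$ are orthonormal, $c_{rl}\to\infty$, $c_{r,l+1}/c_{rl}\to0$, and $\zeta_r$ converges. To obtain this form for an unbounded sequence, take $\nu_1$ to be a limiting direction, project on its orthogonal complement, and repeat.

Fix $x$. If $a^{\nu_l}(x)=0$ for all $l$, then $a^{\lambda^r}(x)$ converges. Otherwise it diverges in the direction of the first nonzero $a^{\nu_l}(x)$. In either case, $w^r(x)$ converges or tends to infinity in norm. By (A5) and Fatou's lemma, the latter occurs only on a null set.

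The function $d$ is continuous, and the signs converge almost surely because $Z$ has no atoms. Thus $\omega^r$ converges almost surely to a score. By (14), the reciprocals $1/\omega^r_t$ are uniformly integrable, so the limit is calibrated. The moment bound follows from Fatou's lemma. ∎

*Proof of Theorem* 4(i). By Theorem 2, or by Theorem 3 with $r=n$, there are nonrandom $\omega^n\in\mathcal M$ with imbalances of order $n^{-1}$ and with $E\sum_t(\omega^n_t)^{-2}$ bounded. Hence $E\{Q(\omega^n)\}=O(n^{-1})$.

If step (b) applies, then $Q(\tilde\omega)\le Q(\omega^n)+n^{-1}$. If step (a) applies, the sample imbalances vanish and $Q(\tilde\omega)\le2n^{-1}\tilde E(\hat\pi_T^{-2})$. The expected log likelihood of (2) is strictly concave and tends to $-\infty$ as $|\gamma|\to\infty$, so $\hat\gamma$ converges to a finite limit. In both cases, therefore, $Q(\tilde\omega)=O_p(n^{-1})$.

Under (1), $m_te_t\in\mathcal V$, so the second term in (4) is $O_p(n^{-1/2})$. Given all the $(X_i,T_i)$, the third term has mean zero and variance at most a constant times $Q(\tilde\omega)$. The first term is $\mu_t+O_p(n^{-1/2})$. This proves (i). The ratio form is covered because $\tilde E(R_t/\tilde\omega_t)-1=\tilde\Delta(\tilde\omega,e_t)=O_p(n^{-1/2})$. ∎

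*Proof of Theorem* 4(ii). Let $\Psi(\lambda)$ be the left side of (6) under model (10), and let $\hat\xi$ and $\hat\eta_t$ denote $\xi$ and $\eta_t$ evaluated at $\hat\gamma$. Then $\Psi(0)=\tilde E(\hat\xi)=O_p(n^{-1/2})$. Since $E(\xi\mid X)=0$,

$$\Psi'(0)=-\tilde E\{(\hat\xi+\hbar_+)\hat\xi^{\rm T}\}\to-B$$

in probability. With probability tending to one, the second derivatives of $\Psi$ are bounded on a fixed ball about zero. On a small enough fixed ball, $\lambda\mapsto\lambda+B^{-1}\Psi(\lambda)$ is then a contraction of the ball into itself. Hence there is exactly one root in the ball, and it satisfies

$$\tilde\lambda=B^{-1}\tilde E(\hat\xi)+o_p(n^{-1/2}).$$

This root meets the requirements of step (a) with probability tending to one.

Now consider any root for which (10) is a score. Identity (9), with $a=\hat\pi+\lambda^{\rm T}\hbar$, gives

$$\tilde\Delta(\omega,\hat\pi)=-\lambda^{\rm T}\Psi(\lambda)=0.$$

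Also, $\tilde E(1/\omega_T)=J$ and $\hat\pi\to\pi$ uniformly. Thus $\tilde\Delta(\omega,\pi)=o_p(1)$, uniformly over such roots. By (A1) with $q=1$, we have $\|\omega-\hat\pi\|=o_p(1)$ uniformly, where $\|\cdot\|$ is the $L^2$ norm under the distribution of $X$.

By (10), $\lambda^{\rm T}h=(1+\lambda^{\rm T}\hbar_+)(\omega-\hat\pi)$. Nonsingularity of $B$ then gives, for some $c>0$ and with probability tending to one,

$$c|\lambda|\le\|\lambda^{\rm T}h\|\le(1+|\lambda|)\,o_p(1).$$

All such roots therefore lie in the ball, which proves uniqueness.

A Taylor expansion in $\lambda$ yields $\tilde\mu_t=\tilde E(\hat\eta_t-\beta_t^{\rm T}\hat\xi)+o_p(n^{-1/2})$. Let $S=\partial\log\pi_T/\partial\gamma$, which is a subvector of $\xi$. When evaluated at $\gamma$, the function $\eta_t-\beta_t^{\rm T}\xi$ has mean $\mu_t$ under the propensity score $\pi(\cdot\,;\gamma)$, for every $\gamma$. Differentiating this identity shows that its expected derivative at the truth is $-E\{(\eta_t-\beta_t^{\rm T}\xi)S\}=0$. We may thus replace $\hat\gamma$ by the true value, which gives (15).

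Each competing estimator in Section 2·2 has an influence function of the form $\eta_t-\mu_t-\beta^{\rm T}\xi$. The residuals in (15) are all orthogonal to $\xi$, so their variance matrix is the smallest in this class. If (1) also holds, then $(R_t/\pi_t-1)m_t$ lies in the span of $\xi$, and $\eta_t-(R_t/\pi_t-1)m_t$ is orthogonal to $\xi$. Expansion (15) then has the efficient influence function. Finally, $\tilde E(R_t/\tilde\omega_t)=1$ in step (a), so the ratio form coincides with $\tilde\mu_t$. ∎

## REFERENCES

ANTHONY, M. & BARTLETT, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge: Cambridge University Press.

ARROW, K. J. & DEBREU, G. (1954). Existence of an equilibrium for a competitive economy. *Econometrica* **22**, 265–290.

CHAN, K. C. G., YAM, S. C. P. & ZHANG, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Statist. Soc. B* **78**, 673–700.

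DVORETZKY, A., WALD, A. & WOLFOWITZ, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22**, 1–21.

FAN, J., IMAI, K., LEE, I., LIU, H., NING, Y. & YANG, X. (2023). Optimal covariate balancing conditions in propensity score estimation. *J. Bus. Econ. Statist.* **41**, 97–110. arXiv:2108.01255.

GRAHAM, B. S., PINTO, C. C. X. & EGEL, D. (2012). Inverse probability tilting for moment condition models with missing data. *Rev. Econ. Stud.* **79**, 1053–1079.

GROSS, B. H. & HARRIS, J. (1981). Real algebraic curves. *Ann. Sci. Éc. Norm. Supér.* **14**, 157–182.

HOBBY, C. R. & RICE, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Am. Math. Soc.* **16**, 665–670.

IMAI, K. & RATKOVIC, M. (2014). Covariate balancing propensity score. *J. R. Statist. Soc. B* **76**, 243–263.

LEE, S., MA, Y. & DE LUNA, X. (2021). Covariate balancing for causal inference on categorical and continuous treatments. arXiv:2103.00527.

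LEMKE, C. E. & HOWSON, J. T. (1964). Equilibrium points of bimatrix games. *J. Soc. Indust. Appl. Math.* **12**, 413–423.

ROBINS, J. M., ROTNITZKY, A. & ZHAO, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Assoc.* **89**, 846–866.

ROBINS, J. M., SUED, M., LEI-GOMEZ, Q. & ROTNITZKY, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* **22**, 544–559.

SŁOCZYŃSKI, T., UYSAL, S. D. & WOOLDRIDGE, J. M. (2025). Covariate balancing and the equivalence of weighting and doubly robust estimators of average treatment effects. arXiv:2310.18563.

SMALE, S. (1976). A convergent process of price adjustment and global Newton methods. *J. Math. Econ.* **3**, 107–120.

TAN, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Am. Statist. Assoc.* **101**, 1619–1637.

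TAN, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika* **97**, 661–682.

TAN, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika* **107**, 137–158.

VAN DER LAAN, M. J. & GRUBER, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.* **12**, 351–378.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

XU, W. & TAN, Z. (2022). High-dimensional model-assisted inference for treatment effects with multi-valued treatments. arXiv:2201.09192.
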